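\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,setspace}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemapp}{Lemma}
\renewcommand{\thelemapp}{A.\arabic{lemapp}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TVP}{\mathrm{TVP}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\title{Proving Asymptotic Normality of Kernel Estimators of Time-Varying Parameters via Elementary Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
We give an elementary proof of the main theorem of \citet{nishi}, which states that the local constant estimator of a possibly rough time-varying parameter is asymptotically normal under near epoch dependence. Our contributions are twofold. First, we remove the limit theory for dependent arrays on which the original proof rests. There is a block length at which the assumed moments, mixing rate and approximation rate each allow the corresponding error to be bounded by the triangle inequality. One short factorization lemma then yields the law of large numbers and reduces the central limit theorem to Lyapunov's theorem for independent variables. No assumption is strengthened. Second, we show that the endpoint of the theorem's bandwidth range gives the best worst-case rate for every degree of smoothness.
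\end{abstract}

\section{Introduction}

A regression whose coefficients drift over the sample can be written as
\begin{equation}
y_t=x_t'\beta_{T,t}+\varepsilon_t,\qquad t=1,\ldots,T, \label{model}
\end{equation}
with regressor $x_t\in\mathbb{R}^p$, error $\varepsilon_t$, and an unknown path of coefficients $\beta_{T,t}\in\mathbb{R}^p$.

Kernel estimation of this path goes back to \citet{robinson}; see \citet{cai} for smooth paths and \citet{gky} for paths of random-walk type. Theorem 1 of \citet{nishi} treats such paths, together with shrinking breaks and threshold effects, through a single smoothness index. Its bias bound is immediate. The substance lies in a law of large numbers (LLN) and a central limit theorem (CLT) for kernel-weighted sums of data that are nonstationary and near epoch dependent (NED) on a strongly mixing sequence.

The original proof imports both results. It transfers the NED property to products \citep[Example 17.17]{davidson}, applies the mixingale LLN of \citet{andrews}, and checks the conditions of the CLT of \citet{dejong}. That CLT is itself a substantial result. It involves a martingale approximation, uniform integrability of squared block sums in the manner of \citet{mcleish}, an LLN for those squares, and a martingale CLT. Other approaches to dependent arrays use Stein's method \citep{bolthausen,jp} or refinements of Lindeberg's method \citep{rio,neumann}. The short blocking argument in \citet[Section 4.1]{bdlr} relies on a separately proved moment inequality for dependent sums. The recent bounds of \citet{lwz} for NED sequences require independent innovations.

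Our first contribution is a proof that needs none of these tools. Write $n=Th$, where $h$ is the bandwidth, and suppose that the data have $2s$ moments, $s>2$. Let $\nu_m$ and $\mu_m$ be the NED and mixing coefficients. Cut the kernel window into blocks of length $\ell$, separated by slightly shorter gaps of order $m$. Bounding every sum term by term leaves three errors:
\[
\underbrace{\sqrt n\,\nu_m}_{\text{NED approximation}},\qquad
\underbrace{(n/\ell)\,\mu_m}_{\text{dependence between blocks}},\qquad
\underbrace{(n/\ell)\,(\ell/\sqrt n)^s}_{\text{Lyapunov's sum}}.
\]
The theorem assumes that $\nu_m$ and $\mu_m$ decay with exponents exceeding $(s-1)/(s-2)$ and $s/(s-2)$. At exactly those exponents, all three errors are of order one at the \emph{same} scale,
\[
m\asymp\ell\asymp n^{(s-2)/(2s-2)}.
\]
Since the assumed exponents are strictly larger, all three vanish just below this scale. The only limit theorem for sums that we then need is Lyapunov's CLT for independent variables. We use no martingale, truncation, maximal inequality or moment inequality for dependent sums.

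The ingredients are classical. Blocking is due to \citet{bernstein}, and its use under strong mixing to \citet{rosenblatt}. The factorization of characteristic functions is that of \citet{vr}, and local approximation of functions of a mixing sequence appears in \citet{ibragimov}. The closest precedent for our block length is \citet{berk}, whose CLT for $m$-dependent arrays with $s$ moments requires $m=o(n^{(s-2)/(2s-2)})$; see also \citet{janson}, and \citet{fz} for mixing arrays whose range of dependence grows. What we add is the observation that both of Nishi's dependence conditions match Berk's scale. The argument exploits this match and does not reprove de Jong's more general theorem.

Our second contribution concerns the last assertion of the theorem, that bandwidths near the end of the admissible range give the fastest rate. The original proof contains no separate argument for it. It is immediate as a comparison among the rates that the theorem provides, and we show that it also holds as a worst-case lower bound.

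Section \ref{sec:smooth} recalls the estimator and the smoothness classes, and Section \ref{sec:asym} states the theorem. Section \ref{sec:sharp} gives the lower bound, and Section \ref{sec:conc} concludes. The entire proof of the theorem is in Appendix A. Appendices B and C contain complements on which that proof does not depend.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|Y\|_q=(E\|Y\|^q)^{1/q}$. We write $\iota=\sqrt{-1}$ and $\varphi(Y)=E[e^{\iota Y}]$ for a real random variable $Y$. Limits are taken as $T\to\infty$. The constant $C$ may change between occurrences but depends neither on $T$ nor on any summation index.

\section{Smoothness Classes}\label{sec:smooth}

Given a kernel $K$ and a bandwidth with $h\to0$ and $Th\to\infty$, the local constant estimator is
\[
\hat\beta_t\coloneqq\Biggl(\sum_{i=1}^TK\Bigl(\frac{t-i}{Th}\Bigr)x_ix_i'\Biggr)^{-1}\sum_{i=1}^TK\Bigl(\frac{t-i}{Th}\Bigr)x_iy_i .
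\]
It may be defined arbitrarily when the matrix is singular, an event whose probability will tend to zero.

\begin{definition}[\citealp{nishi}]\label{def:tvp}
Let $\alpha>0$, and let $\beta_{T,t}=O_p(1)$ for each $t$. The array is of \emph{type-a} or \emph{type-b} $\TVP(\alpha)$ if, for each $t$ and all integers $a_T\to\infty$ with $a_T=o(T)$,
\[
\max_{j:|j-t|\le a_T}\|\beta_{T,j}-\beta_{T,t}\|=
\begin{cases}O_p\bigl((a_T/T)^\alpha\bigr)&\text{(type-a)},\\ O_p(T^{-\alpha})&\text{(type-b)}.\end{cases}
\]
It lies \emph{on the boundary} if the condition fails for every larger index.
\end{definition}

The date $t$ may depend on $T$. The path may be random and may depend on the regressors and errors in any way. Lipschitz functions of $t/T$ are of type-a $\TVP(1)$, a centered finite-variance random walk divided by $\sqrt T$ is of type-a $\TVP(1/2)$, and a break of size $T^{-\alpha}$ is of type-b $\TVP(\alpha)$.

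\section{Asymptotics}\label{sec:asym}

\subsection{Assumptions}

We work under Assumptions 1 and 2 of \citet{nishi}. The moment index is called $s$ here, to distinguish it from the sample fraction $r$.

\begin{asm}\label{asm:kernel}
$K$ is nonnegative and Lipschitz, is supported on $[-1,1]$, and integrates to one.
\end{asm}

Put $w_i=(x_i',\varepsilon_i)'$. For an underlying sequence $\{V_i\}$, let $\F_j^k=\sigma(V_i:j\le i\le k)$ and
\[
\nu_m\coloneqq\sup_i\bigl\|w_i-E[w_i\mid\F_{i-m}^{i+m}]\bigr\|_2,\qquad
\mu_m\coloneqq\sup_j\sup_{A\in\F_{-\infty}^j,\,B\in\F_{j+m}^\infty}|P(A\cap B)-P(A)P(B)|.
\]

\begin{asm}\label{asm:dgp}
\hfill
\begin{itemize}
\item[(a)] For some $s>2$ we have $\sup_i\|w_i\|_{2s}<\infty$, $\nu_m=O(m^{-a})$ with $a>(s-1)/(s-2)$, and $\mu_m=O(m^{-b})$ with $b>s/(s-2)$.
\item[(b)] The vectors $x_i\varepsilon_i$ are centered and uncorrelated across $i$.
\item[(c)] For $t=\lfloor Tr\rfloor$ with $r\in(0,1)$, and for $h$ as above, the limits
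\[
\Omega(r)=\lim\frac1{Th}\sum_{i=1}^TK\Bigl(\frac{t-i}{Th}\Bigr)E[x_ix_i'],\qquad
\Sigma(r)=\lim\Var\Biggl(\frac1{\sqrt{Th}}\sum_{i=1}^TK\Bigl(\frac{t-i}{Th}\Bigr)x_i\varepsilon_i\Biggr)
\]
exist and are positive definite.
\end{itemize}
\end{asm}

Part (a) spells out what it means for $\{w_i\}$ to be $L_2$-NED of size $-(s-1)/(s-2)$, with bounded constants, on a strongly mixing sequence of size $-s/(s-2)$; see \citet{davidson} for this terminology.

\subsection{Limit distribution of $\hat\beta_t$}

\begin{thm}[\citealp{nishi}, Theorem 1]\label{thm:main}
In model \eqref{model}, let Assumptions \ref{asm:kernel} and \ref{asm:dgp} hold, let the path belong to $\TVP(\alpha)$, and let $t=\lfloor Tr\rfloor$ with $r\in(0,1)$. Then
\begin{equation}
\sqrt{Th}\,(\hat\beta_t-\beta_{T,t}-R_{T,t})\dto N\bigl(0,\Omega(r)^{-1}\Sigma(r)\Omega(r)^{-1}\bigr),\label{eq:clt}
\end{equation}
with a bias term satisfying
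\begin{equation}
R_{T,t}=\begin{cases}O_p(h^\alpha)&\text{(type-a)},\\O_p(T^{-\alpha})&\text{(type-b)}.\end{cases}\label{eq:bias}
\end{equation}
If $h=cT^\gamma$ with $c>0$ and
\[
\gamma\in\Gamma(\alpha)\coloneqq\begin{cases}\bigl(-1,-\frac1{2\alpha+1}\bigr)&\text{(type-a)},\\(-1,2\alpha-1)\cap(-1,0)&\text{(type-b)},\end{cases}
\]
then
\begin{equation}
\sqrt{cT^{1+\gamma}}\,(\hat\beta_t-\beta_{T,t})\dto N\bigl(0,\Omega(r)^{-1}\Sigma(r)\Omega(r)^{-1}\bigr).\label{eq:under}
\end{equation}
For a path of the given type on the boundary, the fastest rate available in \eqref{eq:under} is approached as $\gamma$ increases to $\bar\gamma\coloneqq\sup\Gamma(\alpha)$.
\end{thm}

\begin{rem}
The proof uses only that $K$ is bounded, nonnegative and zero outside $[-1,1]$, so the uniform kernel is covered. The absence of serial correlation enters in a single variance calculation, and Appendix C shows that it can be dropped.
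\end{rem}

\section{On the Bandwidth: Sharpness of the Endpoint}\label{sec:sharp}

The last assertion of Theorem \ref{thm:main} cannot be a lower bound for each individual path, as is already clear from the discussion of differentiable paths in \citet{nishi}. For instance, $x_i=1$, $\beta_{T,i}=i/T$ and a symmetric kernel give no bias at all. It is, however, a lower bound over each class.

\begin{prop}\label{prop:sharp}
Fix a kernel satisfying Assumption \ref{asm:kernel}, $r\in(0,1)$, $\alpha>0$, and either type. Let $t=\lfloor Tr\rfloor$, $x_i=1$ and $\varepsilon_i\sim\mathrm{i.i.d.}\ N(0,1)$. There is a path of that type in $\TVP(\alpha)$, on the boundary, such that no bandwidth $h=cT^\gamma$ with $c>0$ and $\gamma\in(-1,0)$ gives
\[
\hat\beta_t-\beta_{T,t}=o_p\bigl(T^{-(1+\bar\gamma)/2}\bigr).
\]
\end{prop}

The proof is in Appendix B.

\section{Conclusion}\label{sec:conc}

We proved Nishi's theorem from the CLT for independent variables. Under its assumptions, blocks slightly shorter than $(Th)^{(s-2)/(2s-2)}$ can be spaced far enough apart to be asymptotically independent. They are also short enough for Minkowski's inequality to verify Lyapunov's condition. The same blocks handle the sample second moments of the regressors, so no separate LLN has to be imported.

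\clearpage
\section*{Appendix A: Proof of the Main Result}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $n=Th$ and $K_i=K((t-i)/n)$. The weights $K_i$ are bounded and vanish outside the window $W=\{i:|i-t|\le n\}$, which lies in $\{1,\ldots,T\}$ for large $T$. Define
\[
\hat\Omega\coloneqq\frac1n\sum_{i\in W}K_ix_ix_i',\qquad S\coloneqq\frac1{\sqrt n}\sum_{i\in W}K_ix_i\varepsilon_i,
\]
and set
\[
\theta\coloneqq\frac{s-2}{2s-2},\qquad \ell\coloneqq\Bigl\lfloor\frac{n^\theta}{\log n}\Bigr\rfloor,\qquad m\coloneqq\Bigl\lfloor\frac{\ell}{\log n}\Bigr\rfloor .
\]
Assumption \ref{asm:dgp}(a) says that $a\theta>1/2$ and $b\theta>1-\theta$. Also $(s-1)\theta=s/2-1$. Hence
\begin{equation}
\sqrt n\,\nu_m\to0,\qquad \frac n\ell\,\mu_m\to0,\qquad \frac n\ell\Bigl(\frac{\ell}{\sqrt n}\Bigr)^s\le(\log n)^{1-s}\to0.\label{eq:three}
\end{equation}

Cut $W$ from left to right into alternating \emph{long} blocks of length $\ell$ and \emph{short} blocks of length $3m$, the last block being possibly incomplete. For large $T$, each of the two families consists of $O(n/\ell)$ blocks of length at most $\ell$, and blocks of the same family are at distance at least $3m$. The short blocks contain $O(nm/\ell)=o(n)$ indices in total.

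\begin{lemapp}\label{lem:factor}
Let $I_1,\ldots,I_k$ be the blocks of either family, in increasing order. Let $Q$ be a fixed quadratic form on $\mathbb{R}^{p+1}$, and let $c_i=c_{T,i}$ be constants with $|c_i|\le C/\sqrt n$. Put
\[
Y_j\coloneqq\sum_{i\in I_j}c_i\bigl(Q(w_i)-E[Q(w_i)]\bigr).
\]
Under Assumption \ref{asm:dgp}(a),
\[
\|Y_j\|_s\le C\ell\max_i|c_i|\qquad\text{and}\qquad
\varphi\Bigl(\sum_jY_j\Bigr)-\prod_j\varphi(Y_j)\to0 .
\]
\end{lemapp}

\begin{proof}
The first claim is Minkowski's inequality, since $\|Q(w_i)\|_s\le C\|w_i\|_{2s}^2\le C$.

For the second, let $\tilde w_i=E[w_i\mid\F_{i-m}^{i+m}]$. By the Cauchy--Schwarz inequality,
\begin{equation}
E|Q(w_i)-Q(\tilde w_i)|\le C\|w_i-\tilde w_i\|_2\,\|w_i+\tilde w_i\|_2\le C\nu_m.\label{eq:approx}
\end{equation}
Define $\tilde Y_j$ by replacing $Q(w_i)$ with $Q(\tilde w_i)$ in $Y_j$, keeping the centering constants. The map $y\mapsto e^{\iota y}$ is $1$-Lipschitz and all factors have modulus at most one. The replacement therefore changes each of $\varphi(\sum_jY_j)$ and $\prod_j\varphi(Y_j)$ by at most $\sum_jE|Y_j-\tilde Y_j|\le C\sqrt n\,\nu_m$.

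If $\xi,\zeta\in[-1,1]$ are measurable with respect to $\F_{-\infty}^q$ and $\F_{q+m}^\infty$, respectively, then
\[
|\Cov(\xi,\zeta)|=\Bigl|\int_{-1}^1\!\int_{-1}^1\Cov\bigl(1\{\xi>u\},1\{\zeta>v\}\bigr)\,du\,dv\Bigr|\le4\mu_m.
\]
Take $q=m+\max I_{j-1}$. Then $\tilde Y_1+\cdots+\tilde Y_{j-1}$ is $\F_{-\infty}^q$-measurable and $\tilde Y_j$ is $\F_{q+m}^\infty$-measurable. Separating real and imaginary parts gives
\[
\bigl|\varphi(\tilde Y_1+\cdots+\tilde Y_j)-\varphi(\tilde Y_1+\cdots+\tilde Y_{j-1})\,\varphi(\tilde Y_j)\bigr|\le16\mu_m .
\]
Applying this for $j=k,\ldots,2$, we obtain
\[
\Bigl|\varphi\Bigl(\sum_jY_j\Bigr)-\prod_j\varphi(Y_j)\Bigr|\le C\sqrt n\,\nu_m+16k\mu_m,
\]
which tends to zero by \eqref{eq:three}.
\end{proof}

\begin{lemapp}\label{lem:limits}
Under Assumptions \ref{asm:kernel} and \ref{asm:dgp}, (i) $\hat\Omega\pto\Omega(r)$ and (ii) $S\dto N(0,\Sigma(r))$.
\end{lemapp}

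\begin{proof}
(i) In Lemma \ref{lem:factor}, let $Q(w_i)$ be an entry of $x_ix_i'$, and let $c_i=uK_i/n$ with $u\in\mathbb{R}$ fixed. Since $E[Y_j]=0$, either family satisfies
\[
\Bigl|\prod_j\varphi(Y_j)-1\Bigr|\le\sum_j|\varphi(Y_j)-1|\le\frac12\sum_jE[Y_j^2]\le C\,\frac n\ell\Bigl(\frac\ell n\Bigr)^2\to0 .
\]
Thus $\varphi(\sum_jY_j)\to1$ for every $u$, so each family contributes $o_p(1)$ to this entry of $\hat\Omega-E[\hat\Omega]$. Finally, $E[\hat\Omega]\to\Omega(r)$ by Assumption \ref{asm:dgp}(c).

(ii) Fix $\lambda\ne0$ and put $\sigma^2=\lambda'\Sigma(r)\lambda>0$. Apply Lemma \ref{lem:factor} to the long blocks, with $Q(w_i)=\lambda'x_i\varepsilon_i$ and $c_i=K_i/\sqrt n$. The summands of $\lambda'S$ are centered and uncorrelated, each has variance at most $C/n$, and only $o(n)$ of them lie in short blocks. As $\Var(\lambda'S)\to\sigma^2$, it follows that
\begin{equation}
\Bigl\|\lambda'S-\sum_jY_j\Bigr\|_2\to0,\qquad\sum_jE[Y_j^2]\to\sigma^2.\label{eq:var}
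\end{equation}
Moreover, $\sum_jE|Y_j|^s\le C(n/\ell)(\ell/\sqrt n)^s\to0$ by \eqref{eq:three}.

Lyapunov's theorem \citep[Theorem 27.3]{billingsley} states that row sums of independent centered variables converge to $N(0,\sigma^2)$ if the sum of their variances tends to $\sigma^2>0$ and the sum of their absolute moments of some order $s>2$ tends to zero. Applied to independent copies of the $Y_j$, it gives $\prod_j\varphi(Y_j)\to e^{-\sigma^2/2}$. Lemma \ref{lem:factor} and \eqref{eq:var} now yield $\varphi(\lambda'S)\to e^{-\lambda'\Sigma(r)\lambda/2}$ for every $\lambda$, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the usual decomposition, as in \citet{nishi}. By Lemma \ref{lem:limits}(i), $\hat\Omega$ is invertible with probability tending to one. On that event, \eqref{model} gives
\[
\sqrt n\,(\hat\beta_t-\beta_{T,t}-R_{T,t})=\hat\Omega^{-1}S,\qquad
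R_{T,t}\coloneqq\hat\Omega^{-1}\frac1n\sum_{i\in W}K_ix_ix_i'(\beta_{T,i}-\beta_{T,t}).
\]
So \eqref{eq:clt} follows from Lemma \ref{lem:limits} and Slutsky's theorem. Since $K_i\ge0$,
\[
\|R_{T,t}\|\le\|\hat\Omega^{-1}\|\,\mathrm{tr}(\hat\Omega)\,\max_{i\in W}\|\beta_{T,i}-\beta_{T,t}\| .
\]
The first two factors are $O_p(1)$, and Definition \ref{def:tvp} with $a_T=\lfloor n\rfloor$ gives \eqref{eq:bias}.

For $h=cT^\gamma$, the term $\sqrt n\,R_{T,t}$ is $O_p(T^{(1+(2\alpha+1)\gamma)/2})$ for type-a and $O_p(T^{(1+\gamma-2\alpha)/2})$ for type-b. Within $(-1,0)$, the exponent is negative exactly when $\gamma\in\Gamma(\alpha)$. This proves \eqref{eq:under}.

Finally, the rate exponent $(1+\gamma)/2$ increases with $\gamma$, and the set $\Gamma(\alpha)$ is nondecreasing in $\alpha$. A path on the boundary admits no index larger than $\alpha$. The supremum of the exponents available in \eqref{eq:under} is therefore $(1+\bar\gamma)/2$, and it is approached as $\gamma\uparrow\bar\gamma$.
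\end{proof}

\section*{Appendix B: Worst-Case Paths}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
By Riemann approximation, Assumption \ref{asm:dgp} holds with $\Omega(r)=1$ and $\Sigma(r)=\int K^2$. Put $\pi_i=K_i/\sum_jK_j$, so that $0\le\pi_i\le C/n$. Then
\[
\hat\beta_t-\beta_{T,t}=R+Z,\qquad R=\sum_i\pi_i(\beta_{T,i}-\beta_{T,t}),\qquad Z=\sum_i\pi_i\varepsilon_i,
\]
and $Z$ is centered normal with variance $\sum_i\pi_i^2\ge1/(2n+1)$. Our paths will be independent of the errors. Since the law of $Z$ is symmetric and unimodal, conditioning on $R$ gives
\[
P(|R+Z|>\eta)\ge\max\bigl\{P(|Z|>\eta),\ \tfrac12P(|R|>\eta)\bigr\},\qquad\eta>0 .
\]
The first bound settles the case $\gamma\le\bar\gamma$. If $\bar\gamma<\gamma<0$, then $T^{-(1+\bar\gamma)/2}$ equals $T^{-\alpha}$ for type-b and $T^{\alpha\bar\gamma}=o(h^\alpha)$ for type-a. It thus suffices to find a path on the boundary for which $R$ is not $o_p(T^{-\alpha})$, or not $o_p(h^\alpha)$, respectively.

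\emph{Type-b.} The path $\beta_{T,i}=T^{-\alpha}1\{i\ne t\}$ is on the boundary, and $T^\alpha R=1-\pi_t\to1$.

\emph{Type-a with $\alpha\le1$.} The path $\beta_{T,i}=|(i-t)/T|^\alpha$ is H\"older with exponent $\alpha$, and its increment from $t$ to $t+a_T$ is $(a_T/T)^\alpha$. It is therefore on the boundary, and $h^{-\alpha}R\to\int K(u)|u|^\alpha du>0$.

\emph{Type-a with $\alpha>1$.} Let $\beta_{T,i}=T^{-\alpha}\sum_{j=1}^iu_j$, where the $u_j$ are i.i.d.\ symmetric stable with $\varphi(vu_j)=\exp(-|v|^{1/\alpha})$. An increment over $a_T$ steps has the law of $(a_T/T)^\alpha u_1$. L\'evy's inequality for independent symmetric variables states that
\[
P\Bigl(\max_{k\le N}|u_1+\cdots+u_k|>x\Bigr)\le2P(|u_1+\cdots+u_N|>x).
\]
Together these facts put the path in type-a $\TVP(\alpha)$, on the boundary.

We have $R=T^{-\alpha}\sum_jg_ju_j$, where $g_j=\sum_{i\ge j}\pi_i$ for $j>t$ and $g_j=-\sum_{i<j}\pi_i$ for $j\le t$. For a small fixed $\delta>0$ and all integers $1\le d\le\delta n$,
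\[
|g_{t+d}|+|g_{t+1-d}|=1-\sum_{|i-t|<d}\pi_i\ge\tfrac12 .
\]
So at least $\lfloor\delta n\rfloor$ of the $|g_j|$ are $1/4$ or more. By stability, $R$ has the law of $\tau_Tu_1$, where
\[
\tau_T=T^{-\alpha}\Bigl(\sum_j|g_j|^{1/\alpha}\Bigr)^\alpha\ge\frac14\Bigl(\frac{\lfloor\delta n\rfloor}{T}\Bigr)^\alpha .
\]
Hence $R$ is not $o_p(h^\alpha)$.
\end{proof}

\section*{Appendix C: Serially Correlated Scores}
\setcounter{prop}{0}
\renewcommand{\theprop}{C.\arabic{prop}}

Theorem \ref{thm:main} assumes uncorrelated scores, but the CLT of \citet{dejong} does not. A standard covariance estimate, of the kind used by \citet{ibragimov}, shows that our argument extends to correlated scores as well.

\begin{prop}
Theorem \ref{thm:main} remains true if Assumption \ref{asm:dgp}(b) is weakened to $E[x_i\varepsilon_i]=0$.
\end{prop}

\begin{proof}
Only \eqref{eq:var} needs a new justification. Let $z_i=Q(w_i)=\lambda'x_i\varepsilon_i$. For $d\ge3$, put $q=\lfloor d/3\rfloor$ and $\tilde z_i=Q(E[w_i\mid\F_{i-q}^{i+q}])$. As in \eqref{eq:approx}, $\|z_i-\tilde z_i\|_1\le C\nu_q$, while $\|z_i\|_s+\|\tilde z_i\|_s\le C$ by Jensen's inequality. Interpolating between $L_1$ and $L_s$ gives
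\[
\|z_i-\tilde z_i\|_{s/(s-1)}\le C\nu_q^{(s-2)/(s-1)} .
\]
Davydov's inequality \citep[Corollary A.2]{hh} states that $|\Cov(\xi,\zeta)|\le8\mu_q^{1-2/s}\|\xi\|_s\|\zeta\|_s$ when $\xi$ is $\F_{-\infty}^j$-measurable and $\zeta$ is $\F_{j+q}^\infty$-measurable. Applying it to $\tilde z_i$ and $\tilde z_{i+d}$, and H\"older's inequality to the approximation errors, we obtain
\[
\rho_d\coloneqq\sup_i|\Cov(z_i,z_{i+d})|\le C\bigl(\nu_q^{(s-2)/(s-1)}+\mu_q^{(s-2)/s}\bigr).
\]
For $d<3$ the supremum $\rho_d$ is finite. Thus $\sum_{d\ge0}\rho_d<\infty$ by Assumption \ref{asm:dgp}(a).

The short blocks therefore contribute a term of variance at most $Cn^{-1}o(n)\sum_d\rho_d=o(1)$ to $\lambda'S$. This is the first part of \eqref{eq:var}, and it implies $\Var(\sum_jY_j)\to\sigma^2$. That variance differs from $\sum_jE[Y_j^2]$ by at most $C\sum_{d\ge3m}\rho_d\to0$, which gives the second part.
\end{proof}

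\end{document}
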